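# Order-free Estimation in the Time-varying Bradley-Terry Model by Drawing Lots

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized time-varying Bradley-Terry estimator of Bong, Li and Shrotriya exists under a condition on the aggregated results of a season, in which the order of the rounds plays no part. We ask whether its accuracy is also independent of the order. Without randomization it is not. The standard circle-method round robin hides a smooth wave of strengths that makes every game a fair coin flip, so no estimator is uniformly consistent. We then prove that one random assignment of teams to schedule slots removes the effect of the order. After such a draw, the unmodified $\ell_2^2$-penalized estimator attains the minimax rate $(\log N/N)^{1/3}$, uniformly over teams and rounds, on every round robin of $N$ teams. This includes schedules that are disconnected for half of the season. For smoother strengths its error has a normal limit whose variance does not depend on the order. The uniform bound extends to sparse schedules and misspecified models, and it involves only the aggregated comparison graph.

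## 1 Introduction and Prior Work

### 1.1 The Time-varying Bradley-Terry Model and the Order of Play

League tables are built from games between pairs of teams. In the Bradley-Terry model [4], team $a$ beats team $b$ with probability $\sigma(\beta_a-\beta_b)$, where $\sigma(x)=1/(1+e^{-x})$. For $N$ teams whose strengths change over $T$ rounds, Bong, Li and Shrotriya [2] penalize the increments of the strengths. With their $\ell_2^2$ penalty, the estimate $\hat\beta$ minimizes

$$F(\beta)=-\sum_{t=1}^T\ \sum_{a\text{ beat }b\text{ in round }t}\log\sigma\big(\beta_a^{(t)}-\beta_b^{(t)}\big)+\lambda\sum_{t=1}^{T-1}\|\beta^{(t+1)}-\beta^{(t)}\|_2^2,\quad\text{s.t. }\sum_a\beta^{(1)}_a=0.\tag{1}$$

This is also a posterior mode under a random-walk prior, as in [6], [7].

Theorem 3.1 of [2] shows that (1) has a unique solution when Ford's connectivity condition [9] holds for the results *aggregated over the season*. Shuffling the rounds does not affect this condition. It is therefore natural to ask whether the aggregated graph also controls the error of $\hat\beta$, or whether the same fixtures can be informative in one order and uninformative in another.

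### 1.2 Statistical Guarantees for Dynamic Rankings

An error bound for (1) is listed as a goal in [2, Section 9.3]. The later guarantees that we know for smoothly varying strengths all require the schedule to mix the teams locally in time.

- Bong, Li, Shrotriya and Rinaldo [3] bound the uniform error of a kernel-smoothed likelihood estimator. Their bound contains a design imbalance term that does not vanish when each pair meets once.
- Karlé and Tyagi [11] use the spectral gap of the games in a time window. Their entrywise bounds are for Erdős–Rényi rounds.
- Tian, Shi, Shen and Song [14] obtain entrywise rates and normal limits for a spectral estimator with uniformly distributed game times. They point out the lack of a distribution theory for likelihood estimators.
- Araya, Karlé and Tyagi [1] bound the mean squared error of a least squares analogue of (1) when every round is connected. Tyagi [15, Remark 2] leaves the case of disconnected rounds along a time axis open.

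We make no assumption on any time window. We rely instead on one draw of lots before the season, which is Fisher's randomization principle [8] applied to the team labels. A draw changes no window graph up to isomorphism, so it cannot make any of the connectivity assumptions above true.

We first describe the setting and show what fails without a draw. We then give a uniform error bound, lower bounds and a limit law. All proofs are in the appendix.

## 2 Our setting: schedules and draws

Let $N\ge8$ be even, $T\ge3$ and $n=NT$. A *schedule* is a sequence of perfect matchings $M_1,\dots,M_T$ on $N$ *slots*, and $M_t(i)$ is the opponent of slot $i$ in round $t$. A known bijection $\omega$ places team $\omega_i$ in slot $i$. We say that there is a *draw* if $\omega$ is uniformly random.

Given $\omega$, the games are independent, and $a$ beats $b$ in round $t$ with probability $p^{(t)}_{ab}=1-p^{(t)}_{ba}$. These probabilities are fixed before the draw and need not follow a Bradley-Terry model. Our target is the oracle $\beta^\star$ of [2], defined by

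$$\sum_{b\ne a}\big[\sigma(\beta^{\star(t)}_a-\beta^{\star(t)}_b)-p_{ab}^{(t)}\big]=0\quad\text{for all }a,t,\qquad\sum_a\beta_a^{\star(t)}=0.\tag{2}$$

Let $\eta\le1$ be the largest absolute value of a bracket in (2). The model is correct when $\eta=0$. We use two smoothness conditions, the second only for the limit law.

**Condition (1).** The oracle exists, and $\|\beta^{\star(t)}\|_\infty\le B$ and $\|\beta^{\star(t+1)}-\beta^{\star(t)}\|_\infty\le B/T$ for all $t$.

**Condition (2).** $\|\beta^{\star(t+1)}-2\beta^{\star(t)}+\beta^{\star(t-1)}\|_\infty\le B/T^2$ for $1<t<T$.

Throughout, $c$ and $C$ denote positive constants that depend only on $B$.

For $x\in\mathbb R^N$ and $W\subseteq[T]$, put $Q_t(x)=\sum_{\{i,j\}\in M_t}(x_i-x_j)^2$ and $Q_W=\sum_{t\in W}Q_t$. Let $m$ be the largest number of meetings of any pair of slots. We assume that the aggregated graph is connected, and set

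$$\gamma=\min_{0\ne x\perp\mathbf 1}\frac{Q_{[T]}(x)}{T\|x\|_2^2}\in(0,2],\qquad\Gamma=\log\frac{eNm}{T}\ge1,\qquad\rho=\frac{m\,\Gamma^5\log n}{\gamma^2\,T}.$$

None of these depends on the order of the rounds. In a *round robin* every pair meets once, so $T=N-1$, $m=1$, $\gamma=N/(N-1)$ and $\rho\asymp\log N/N$.

Finally, $\ell=\lceil\sqrt\lambda\,\rceil$ is the smoothing length of (1) in rounds, and $h=\ell/T$.

## 3 Non-identifiability without a draw

The *circle method* is the standard construction of a round robin. Its slots are $\mathbb Z_T\cup\{\infty\}$. In round $t$, slot $t$ plays $\infty$, and every other slot $i$ plays $2t-i$. This schedule is known to maximize carry-over effects [12]. It also has a statistical defect.

**Theorem 3.1.** *Consider the circle method with a fixed assignment $\omega$.*

1. *Any two consecutive rounds form a connected graph.*
2. *There is an array $\beta$ satisfying Conditions (1) and (2) such that every game is a fair coin flip in the Bradley-Terry models with strengths $\beta$ and $-\beta$.*
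3. *For every estimator $\tilde\beta$ and every round $t$, one of the choices $\beta^\star=\pm\beta$ gives $N^{-1/2}\|\tilde\beta^{(t)}-\beta^{\star(t)}\|_2\ge B/60$ with probability at least $1/2$.*

Thus a ranking can be indistinguishable from its reverse in every round, although the aggregated graph is complete and every window of two or more rounds is connected.

## 4 Order-free guarantees after a draw

### 4.1 Uniform error

**Theorem 4.1.** *Take any schedule with a draw, and assume Condition (1). Suppose that*

$$h\le c/\log^2T\qquad\text{and}\qquad(1+\eta/h)^2\rho\le c\,h^3.\tag{3}$$

*Then, with probability at least $1-2n^{-2}$, problem (1) has a unique solution, and*

$$\max_{a,t}\big|\hat\beta_a^{(t)}-\beta_a^{\star(t)}\big|\le Ch.$$

On this event, all pairs whose oracle strengths differ by more than $2Ch$ are ranked correctly in every round.

For a round robin with $\eta=0$ and large $N$, the choice $\lambda=CN^{4/3}\log^{2/3}N$ gives the rate $(\log N/N)^{1/3}$ **for every order of play**. The same holds whenever $m$, $1/\gamma$ and $N/T$ are bounded. For example, two conferences may finish all their internal games before they first meet, so that no window in the first half of the season is connected. For arbitrary $\eta$, a larger $\lambda$ gives the rate $(\log N/N)^{1/5}$.

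After a draw each team's opponents are a random sample, and one could design an estimator from raw win rates to exploit this. The estimator (1) makes no use of that fact. Its objective is the same with or without a draw, and on the circle method its likelihood is still flat along the wave of Theorem 3.1. The proof shows that such weakly observed directions are few in every order, and that a random assignment is nearly orthogonal to all of them.

### 4.2 Lower bounds

**Theorem 4.2.** *Suppose there is a draw, and let $\beta^\star$ range over arrays satisfying Condition (1), with $\eta=0$.*

1. *If $\log N\le T$, then for every schedule and estimator some $\beta^\star$ gives $\|\tilde\beta^{(T)}-\beta^{\star(T)}\|_\infty\ge c(\log N/T)^{1/3}$ with probability at least $1/2$.*
2. *The rounds of any schedule can be reordered so that, for every estimator, some $\beta^\star$ gives $\|\tilde\beta^{(T)}-\beta^{\star(T)}\|_\infty\ge cm/T$ with probability at least $1/4$.*

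By part 1, the estimator (1) on the worst round robin matches the best estimator on the best round robin, up to a constant.

Part 2 shows what has to be added to aggregated connectivity. Suppose $\eta=0$ and $\gamma$ is bounded below. Consistency in every order is impossible unless $m/T\to0$. Theorem 4.1 with $h\asymp\rho^{1/3}$ provides it once $m/T=o(\log^{-12}n)$. Up to logarithms, the criterion is that no single opponent takes up a fixed share of a team's games.

### 4.3 Limit distribution

Let $I_a^{(t)}=\frac1{N-1}\sum_{b\ne a}\sigma'(\beta^{\star(t)}_a-\beta_b^{\star(t)})$.

**Theorem 4.3.** *Fix $\kappa>0$ and take any sequence of round robins with draws, with $N\to\infty$. Assume $\eta=0$, Conditions (1) and (2), and $N^{4/3+\kappa}\le\lambda\le N^{8/5-\kappa}$. Then, for any teams $a=a_N$ and rounds $t=t_N\in[\kappa T,(1-\kappa)T]$,*

$$\big(32\lambda I_a^{(t)}\big)^{1/4}\big(\hat\beta_a^{(t)}-\beta_a^{\star(t)}\big)\ \xrightarrow{d}\ \mathrm{Normal}(0,1).$$

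By Theorem 4.1, $I_a^{(t)}$ may be replaced by its plug-in estimate. This gives confidence intervals whose asymptotic width does not involve the schedule.

## 5 Conclusion

The order of play can make time-varying strengths unidentifiable, and it does so in the most familiar round robin. After one draw of lots, the aggregated graph controls the error of the estimator of [2]. For round robins, neither the optimal rate nor the limit law then depends on the order.

Our results concern the $\ell_2^2$ penalty, bounded strengths and a deterministic $\lambda$. We do not know whether the misspecified rate is optimal. We also do not know whether a draw protects the $\ell_1$ and $\ell_2$ penalties of [2] in the same way.

## 6 Appendix

We write $u^t$ for $u^{(t)}$. Put $Du^t=u^{t+1}-u^t$, with $Du^0=Du^T=0$, and $\Delta u^t=Du^t-Du^{t-1}$. Unmarked norms are Euclidean, and $\operatorname{osc}$ means maximum minus minimum. An array is *centered* if it sums to zero in each round.

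### 6.1 Proof of Theorem 3.1

Rounds $t$ and $t+1$ connect $i$ to $2t-i$, and $2t-i$ to $i+2$. Since $T$ is odd, they connect all of $\mathbb Z_T$, and $\infty$ is joined to $t$.

Identify teams with slots and put

$$\zeta_i^t=\cos\frac{2\pi(i-t)}T-\frac1N,\qquad\zeta_\infty^t=1-\frac1N,\qquad\beta=\frac B{40}\,\zeta.$$

The array $\zeta$ is centered and bounded by 2. Its first and second differences are bounded by $2\pi/T$ and $4\pi^2/T^2$, so $\beta$ satisfies both conditions. The cosine is even, so opponents always have equal strengths. Hence $\beta$ and $-\beta$ give the same law to the data.

Finally, $\|\zeta^t\|^2=T/2+1-1/N\ge N/2$. Every vector is therefore at distance at least $\|\beta^t\|\ge\sqrt N B/60$ from one of $\pm\beta^t$. ∎

### 6.2 Proof of Theorem 4.1

We linearize $\nabla F$ at a schedule-free point and control the remainder through electrical potentials, as [5] does in the static model. The potentials are bounded by the classical method of Faber–Krahn inequalities and level sets (see [10], and [16] for level sets in static ranking). The main new step is Lemma 5. The Hessian depends on the draw, so that lemma has to hold for all test arrays at once.

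The constant in (3) is chosen last. Since $\rho\le ch$, we may assume

$$m(\log n+1/\gamma)\le\ell/16.\tag{4}$$

#### 6.2.1 A schedule-free target

Two given teams meet in a given round with probability $1/(N-1)$, so $\mathbb EF$ does not depend on the schedule. Its $t$-th likelihood term is strictly convex on centered vectors, with minimizer $\beta^{\star t}$. Hence $\mathbb EF$ has a centered minimizer $\bar\beta$. Define

$$r^t(a,b)=\sigma(\bar\beta_a^t-\bar\beta^t_b)-p^t_{ab},\qquad\bar r^t(a)=\frac1{N-1}\sum_{b\ne a}r^t(a,b),\qquad J=2\lambda D\bar\beta.$$

Let $\Phi_a(x)=\frac1{N-1}\sum_{b=1}^N\sigma(x_a-x_b)$. Stationarity and (2) give

$$J^t-J^{t-1}=\bar r^t=\Phi(\bar\beta^t)-\Phi(\beta^{\star t}).\tag{5}$$

**Lemma 1.** *We have $\|\bar\beta-\beta^\star\|_\infty\le Ch$, $\|r\|_\infty\le Ch+\eta$ and $\|J\|_\infty\le C\ell h$.*

*Proof.* Let $\|x\|_\infty\le B$, and let $y\in\mathbb R^N$ be largest at $a$ and smallest at $b$. Then

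$$[\Phi_a(x+y)-\Phi_a(x)]-[\Phi_b(x+y)-\Phi_b(x)]\ge c\min(\operatorname{osc}y,1).\tag{6}$$

Indeed, the summands indexed by a team $d$ contribute at least $c[\min(y_a-y_d,1)+\min(y_d-y_b,1)]/(N-1)$.

Let $x=(\mathrm{Id}-2\lambda\Delta)^{-1}\beta^\star$. This is the reflected extension of $\beta^\star$, convolved in time with a symmetric two-sided geometric law of variance $4\lambda$. So $x$ is centered and bounded by $B$, and $2\lambda\Delta x=x-\beta^\star$ is bounded by $2Bh$.

For $y=\bar\beta-x$, equation (5) gives $\Phi(x^t+y^t)-\Phi(x^t)=2\lambda\Delta y^t+O(h)$. Choose $(a,b,t)$ to maximize $y_a^t-y_b^t$. Then $\Delta(y_a-y_b)^t\le0$, so (6) bounds this maximum by $Ch$. Since $y$ is centered, the first two claims follow.

By (5), $J$ varies by $O(\ell h)$ over $\ell$ consecutive indices. Its average over them is $2\lambda(\bar\beta^{t+\ell}-\bar\beta^t)/\ell=O(\ell h)$. ∎

#### 6.2.2 Potentials on the space-time graph

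Join the $n$ points $(i,t)$ by the games and by the time edges $(i,t)\sim(i,t+1)$. For an interval $W$ of rounds, let

$$\mathcal E_W(u)=\sum_{t\in W}Q_t(u^t)+\ell^2\sum_{t,t+1\in W}\|Du^t\|^2,\qquad\mathcal E=\mathcal E_{[T]}.$$

If $|W|=w$ and $t,\tau\in W$, then $\|u^t-u^\tau\|^2\le w\mathcal E_W(u)/\ell^2$. Since $Q_t(x)\le2\|x\|^2$, this gives

$$Q_W(u^\tau)\le\Big(2+\frac{4w^2}{\ell^2}\Big)\mathcal E_W(u),\qquad\sum_{t\in W}\|u^t\|^2\le2w\|u^\tau\|^2+\frac{2w^2}{\ell^2}\mathcal E_W(u).\tag{7}$$

Also $Q_W(x)\ge w\|x\|^2-m\|x\|_1^2$. Therefore

$$Q_W(x)\ge\tfrac w2\|x\|^2\qquad\text{if }|\operatorname{supp}x|\le w/(2m).\tag{8}$$

**Lemma 2.** *If $|\operatorname{supp}u|\le\min(s,n/2)$, then $\|u\|^2\le C\Psi(s)\mathcal E(u)$, where*

$$\Psi(s)=\begin{cases}s^2/\ell^2,&s\le\ell,\\1+ms/\ell^2,&\ell<s\le T^2/(2m),\\T^2/(\gamma\ell^2),&s>T^2/(2m).\end{cases}$$

*Proof.* In the first range $s<T$, so each nonzero entry lies within $s$ time steps of a zero. Thus $\|u\|^2\le s^2\|Du\|^2$.

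In the second range, partition $[T]$ into intervals with lengths between $w_0=\lceil\sqrt{2ms}\,\rceil$ and $2w_0$. An interval of length $w$ has a round $\tau$ with $|\operatorname{supp}u^\tau|\le s/w\le w/(2m)$. Apply (7) and (8), and sum over the intervals.

In the third range, some round has $|\operatorname{supp}u^\tau|\le N/2$. Then $Q_{[T]}(u^\tau)\ge\gamma T\|u^\tau\|^2/2$, and (7) with $W=[T]$ applies. ∎

We decompose any array $\phi$ into *layers*. Subtract a median, so that $\phi_+$ and $\phi_-$ have supports of size at most $n/2$. Let $\phi_{[j]}$ be the $j$-th largest entry of $\phi_+$. Then $\phi_+$ is the sum of the layers

$$u=\min\{(\phi-\phi_{[s]})_+,\ \phi_{[s/2]}-\phi_{[s]}\}$$

over the *scales* $s=2,4,8,\ldots\le n$. Decompose $\phi_-$ in the same way, so that $\phi=\sum\pm u$.

Along each edge, the increment of $\pm u$ lies between zero and the increment of $\phi$. A layer of scale $s$ has at most $\min(s,n/2)$ nonzero entries, and it attains its maximum at least $s/2$ times. Lemma 2 therefore gives

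$$\|u\|_\infty^2\le C\,\Psi(s)\,\mathcal E(u)/s.\tag{9}$$

From now on we index the argument of $F$ by slots. Let $\beta^\circ_i=\bar\beta_{\omega_i}$ and $H=\nabla^2F(\beta^\circ)$. This is a weighted Laplacian of the connected space-time graph, and it does not depend on the outcomes. By Lemma 1, $c\mathcal E(u)\le u^\top Hu\le C\mathcal E(u)$.

Call $\phi$ a *potential* if $H\phi=e_v-e_{v'}$ for two points $v,v'$. Write $V(\phi)=\sum_t\sum_{\{i,j\}\in M_t}|\phi_i^t-\phi_j^t|$.

**Lemma 3.** *For every $\omega$, every potential $\phi$ satisfies*

$$\mathcal E(\phi)\le\frac C\ell,\qquad V(\phi)\le K:=\frac{C\Gamma}{\sqrt\gamma\,h},\qquad\sum_{\text{layers }u}\sqrt{s\,\mathcal E(u)\log(en/s)}\le\frac{C\Gamma^{3/2}}{\sqrt\gamma\,h},$$

*where $s$ is the scale of $u$.*

*Proof.* Each layer satisfies $c\mathcal E(u)\le u^\top Hu\le\pm u^\top H\phi\le\|u\|_\infty$. By (9), both $\|u\|_\infty$ and $\mathcal E(u)$ are at most $C\Psi(s)/s$. Summing over dyadic $s$ and using (4),

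$$c\mathcal E(\phi)\le\phi_v-\phi_{v'}\le C\sum_s\frac{\Psi(s)}s\le C\Big(\frac1\ell+\frac{m\log n}{\ell^2}+\frac m{\gamma\ell^2}\Big)\le\frac C\ell.$$

Next, $V(u)\le\sqrt{s\mathcal E(u)}\le C\sqrt{\Psi(s)}$. For the other two claims it thus suffices to show that

$$\sum_s\sqrt{\Psi(s)}\,\log^k(en/s)\le C\Gamma^{1+k}/(\sqrt\gamma\,h)\qquad\text{for }k\in\{0,\tfrac12\}.$$

In the first two ranges, $\sqrt{\Psi(s)}\le1+\sqrt{ms}/\ell$. Since $\log(en)\le\Gamma+2\log T$, the term 1 contributes at most $C\log^{1+k}(en)\le C\Gamma^{1+k}/h$ by (3). The other term grows geometrically and contributes at most $C\Gamma^k/h$. The third range has $O(\Gamma)$ scales, each contributing at most $C\Gamma^k/(\sqrt\gamma h)$. ∎

#### 6.2.3 The effect of the draw

We need a weighted form of Maurey's inequality [13].

**Lemma 4.** *If exchanging the teams in slots $i$ and $j$ always changes $f(\omega)$ by at most $\alpha_i+\alpha_j$, then $\mathbb P(|f-\mathbb Ef|\ge y)\le2\exp(-y^2/(8\|\alpha\|^2))$.*

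*Proof.* Reveal the slots in order of decreasing $\alpha_i$. The conditional laws given two values of $\omega_i$ are coupled by exchanging slot $i$ with a later slot. So the martingale increment is at most $2\alpha_i$, and Azuma's inequality applies. ∎

For any family $f=(f^t)$ of antisymmetric arrays on pairs of teams, define the row means $\bar f^t$ as for $r$. Put

$$g[f]_i^t=f^t(\omega_i,\omega_{M_t(i)})-\bar f^t(\omega_i).$$

Let $\Lambda(z)=z\log(eN/z)$, with $\Lambda(0)=0$. This function increases on $[0,N]$.

**Lemma 5.** *Let $f$ be nonrandom, bounded by $\theta$, and zero outside an interval $W$ of $w\ge\ell$ rounds. Suppose $\sum_t\bar f^t=0$. Then, with probability at least $1-n^{-3}$, every array $u$ satisfies*

$$|\langle g[f],u\rangle|\le C\theta\,\frac w\ell\sqrt{m\log n\;\Lambda(z)\,\mathcal E_W(u)},$$

*where $zw$ is the number of nonzero entries of $u$ in the rounds of $W$.*

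*Proof.* Write $Q=Q_W$ and $S=\sum_tg[f]^t$. Let $m_{ij}\le m$ count the meetings of $i$ and $j$ in $W$.

*Step 1: partial sums.* Given $\omega_i$, each $g[f]_i^t$ has mean zero. Apply Lemma 4 to the other slots with $\alpha_j=2\theta m_{ij}$, so that $\|\alpha\|^2\le4\theta^2mw$. With probability at least $1-n^{-4}$, the sum of $g[f]_i^t$ over every interval of rounds, for every $i$, has absolute value at most

$$U=C\theta\sqrt{mw\log n}.$$

In particular $\|S\|_\infty\le U$.

*Step 2: a fixed subspace.* Since $\sum_t\bar f^t=0$,

$$\langle S,x\rangle=\sum_{t\in W}\sum_{\{i,j\}\in M_t}f^t(\omega_i,\omega_j)(x_i-x_j).$$

This has mean zero by antisymmetry, and it vanishes when $Q(x)=0$. Lemma 4 applies with $\alpha_i=2\theta\sum_jm_{ij}|x_i-x_j|$, for which $\|\alpha\|^2\le8\theta^2wQ(x)$. On a fixed subspace of dimension at most $d$, take a $\frac12$-net of size at most $5^d$ for the seminorm $\sqrt Q$. With probability at least $1-2e^{-y}$, all $x$ in the subspace satisfy

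$$|\langle S,x\rangle|\le C\theta\sqrt{w(d+y)Q(x)}.\tag{10}$$

*Step 3: a few subspaces approximate every vector.* Let $q=\lfloor w/(16m\log n)\rfloor$, which is positive by (4). There is a partition of the slots into $q$ classes such that

$$m_i(X):=\sum_{j\in X}m_{ij}\ge w/(2q)\quad\text{for every slot }i\text{ and class }X.$$

Indeed, under independent uniform coloring, Chernoff's bound shows that each of these $Nq\le n$ requirements fails with probability at most $e^{-w/(8qm)}\le n^{-2}$. Fix such a partition, independently of $\omega$. Define $(P_Xx)_i=\sum_{j\in X}m_{ij}x_j/m_i(X)$.

Let $x$ have $k\ge1$ nonzero entries. By Jensen's inequality, for $p=1,2$,

$$\frac1q\sum_X\|x-P_Xx\|_p^p\le\frac4w\sum_{i<j}m_{ij}|x_i-x_j|^p.$$

The right side equals $4Q(x)/w$ for $p=2$. For $p=1$ it is at most $4\sqrt{kQ(x)/w}$, because at most $kw$ games touch the support of $x$. By Markov's inequality, some class $X$ satisfies all four bounds

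$$\|x-P_Xx\|^2\le\frac{20Q(x)}w,\quad\|x-P_Xx\|_1\le20\sqrt{\frac{kQ(x)}w},\quad|X|\le\frac{5N}q,\quad|X\cap\operatorname{supp}x|\le d:=\frac{5k}q.$$

The first gives $Q(P_Xx)\le82Q(x)$.

The vector $P_Xx$ lies in the subspace $P_X\mathbb R^Y$, where $Y=X\cap\operatorname{supp}x$. For each $k$, at most $q(eN/k)^d$ pairs $Y\subseteq X$ obey the last two bounds. Apply (10) to all these subspaces, for all $k$, with $y=d\log(eN/k)+C\log n$. Outside an event of probability $n^{-4}$, and using $\|S\|_\infty\le U$ for $x-P_Xx$, we obtain

$$|\langle S,x\rangle|\le20U\sqrt{kQ(x)/w}+C\theta\sqrt{w\big(d\log(eN/k)+\log n\big)Q(x)}.$$

Here $wd\le Cmk\log n$. If $k\ge w/(2m)$, it follows that

$$|\langle S,x\rangle|\le C\theta\sqrt{m\log n\;\Lambda(k)\,Q(x)}.\tag{11}$$

For smaller $k$, (11) follows from $|\langle S,x\rangle|\le U\sqrt k\|x\|$ and (8).

*Step 4: time-varying arrays.* Choose $\tau\in W$ with $|\operatorname{supp}u^\tau|\le z$. Summation by parts and Step 1 give

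$$|\langle g[f],u\rangle-\langle S,u^\tau\rangle|\le U\sum_{t,t+1\in W}\|Du^t\|_1\le U\sqrt{2zw\,\mathcal E_W(u)}\,/\ell.$$

Bound $\langle S,u^\tau\rangle$ by (11) and (7). ∎

We now apply Lemma 5 to pieces of $g:=g[r]$. Fix an integer $w\in[\ell,T]$, and choose knots $0=t_0<\dots<t_L=T$ with gaps in $[w,2w]$. Let $\chi_0,\dots,\chi_L$ be the piecewise linear hat functions at these knots, which sum to one. Let $W_k=(t_{k-1},t_{k+1}]$, where $t_{-1}=0$ and $t_{L+1}=T$. There are at most $2T/w$ such windows, each has between $w$ and $4w$ rounds, and each round lies in two of them. Define

$$f_k^t(a,b)=\chi_k(t)\,r^t(a,b)+\tfrac{N-1}N\big(\chi_k(t)-\chi_k(t-1)\big)\big(J_a^{t-1}-J_b^{t-1}\big).$$

Then $\sum_kf_k=r$, and $f_k$ vanishes outside $W_k$. Since $J$ is centered, (5) gives $\bar f_k^t=\chi_k(t)J^t-\chi_k(t-1)J^{t-1}$, which sums to zero over $t$. By Lemma 1, $f_k$ is bounded by

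$$\theta_k=\max_{t\in W_k}\|r^t\|_\infty+C\ell h/w.$$

Lemma 5 and Cauchy–Schwarz show that, with probability at least $1-n^{-2}$, every $u$ satisfies

$$|\langle g,u\rangle|\le C\,\frac w\ell\Big(m\log n\;\mathcal E(u)\sum_k\theta_k^2\Lambda(z_k)\Big)^{1/2},\tag{12}$$

where $z_k|W_k|$ counts the nonzero entries of $u$ in $W_k$.

#### 6.2.4 Existence, uniqueness and error of the solution

Take $w=\ell$ in (12), so that $\theta_k\le C(h+\eta)$. For a layer of scale $s$ we have $\sum_kz_k\le2s/\ell$. The tangent bound $\Lambda(z)\le z\log(n/s)+Ns/n$ then gives $\sum_k\Lambda(z_k)\le(2s/\ell)\log(en/s)$. Summing (12) over the layers with Lemma 3, every potential satisfies $|\langle g,\phi\rangle|\le\epsilon/2$, where

$$\epsilon=C(1+\eta/h)\sqrt{\frac{m\Gamma^3\log n}{\gamma\ell}}.$$

Let $\xi_i^t$ be the indicator that slot $i$ wins in round $t$, minus its expectation given $\omega$. Then $\langle\xi,\phi\rangle$ is the sum over games of the conditionally independent terms $\xi_i^t(\phi_i^t-\phi_j^t)$. Apply Hoeffding's inequality and Lemma 3 to the at most $n^2$ pairs $v,v'$. With probability at least $1-n^{-2}$, every potential satisfies $|\langle\xi,\phi\rangle|\le C\sqrt{\log n/\ell}\le\epsilon/2$.

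By (5) and Taylor's theorem,

$$\nabla F(\beta^\circ+\delta)=g-\xi+H\delta+R(\delta),\qquad|\langle R(\delta),\phi\rangle|\le(\operatorname{osc}\delta)^2V(\phi).\tag{13}$$

All four terms on the right of the identity are orthogonal to $\mathbf 1$. Consider the continuous map $\delta\mapsto H^+(\xi-g-R(\delta))$ on the compact convex set $\{\delta\perp\mathbf1:\operatorname{osc}\delta\le2\epsilon\}$. A difference of two entries of the image equals $\langle\xi-g-R(\delta),\phi\rangle$ for a potential $\phi$. The image therefore has oscillation at most $\epsilon+4\epsilon^2K$. By (3),

$$\epsilon K=C(1+\eta/h)\sqrt{\rho/h^3}\le1/4.$$

So the map preserves the set, and Brouwer's theorem gives a fixed point $\delta$.

Then $\hat\beta=\beta^\circ+\delta$ is a critical point of the convex function $F$. It is the only minimizer up to a common shift, because the Hessian is everywhere the Laplacian of a connected graph. Summing $\nabla F(\hat\beta)=0$ over slots shows that $\sum_i\hat\beta_i^t$ is constant in $t$. This constant is zero because $\delta\perp\mathbf1$. Hence $\hat\beta$ is the unique solution of (1).

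Finally, $\|\delta\|_\infty\le2\epsilon\le1/(2K)\le Ch$, and Lemma 1 completes the proof. ∎

### 6.3 Proof of Theorem 4.2

For $0<A\le B/2$ and $x\in[-1,1]^N$ with mean $\bar x$, let

$$\beta^{\star t}=\Big(A-\frac{B(T-t)}{2T}\Big)_+(x-\bar x\mathbf1).$$

This satisfies Condition (1) and vanishes outside the last $\lceil2AT/B\rceil$ rounds.

For part 1, take $A=c(\log N/T)^{1/3}$ and the $N$ hypotheses $x=e_a$. Their final strengths are $A$ apart in sup norm. Under $x=e_a$, only the games of team $a$ differ from fair coin flips. The Kullback–Leibler divergence from the case $x=0$ is therefore at most $\lceil2AT/B\rceil A^2/8\le(\log N)/8$. By Fano's inequality, every test errs with average probability at least $1-\frac18-\frac{\log2}{\log N}\ge\frac12$.

For part 2, place last the $m$ rounds in which some pair of slots $i,j$ meets. Take $A=Bm/(2T)$, and let $x$ be a uniform sign vector. Given $\omega$, the event $x_{\omega_i}=x_{\omega_j}$ has probability $1/2$. On it, flipping both signs preserves the prior and the law of every game, while it changes $\beta^{\star T}_{\omega_i}$ by $2A(1-2/N)\ge A$. So the error is at least $A/2$ with probability at least $1/4$ on average over $x$, and hence for some $x$. ∎

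### 6.4 Proof of Theorem 4.3

Here $m=1$ and $\gamma,\Gamma\asymp1$, and (3) holds for large $N$. We keep the notation of Section 6.2 and work on events of probability tending to one. We have $\|\delta\|_\infty\le2\epsilon\asymp\sqrt{\log N/\ell}$. The range of $\lambda$ gives $h=O(N^{-1/5})$ and

$$h^2+\epsilon^2/h=o(\ell^{-1/2}).\tag{14}$$

The symbol $\tilde O$ hides powers of $\log N$.

*Step 1: bias.* Let $G(\tau)=\operatorname{osc}(\bar\beta^\tau-\beta^{\star\tau})\le Ch$. Apply (5), (6) and Condition (2) to the pair of teams that attains $G(\tau)$. This gives $2\lambda\Delta G(\tau)\ge cG(\tau)-Ch^2$ for $1<\tau<T$. The maximum principle yields

$$G(\tau)\le C'h^2+C'h\big(e^{-c'(\tau-1)/\ell}+e^{-c'(T-\tau)/\ell}\big).\tag{15}$$

Indeed, for large $C'$ and small $c'$, the right side satisfies the reverse difference inequality and dominates $G$ at both ends. Since $\eta=0$, we also have $\|r^\tau\|_\infty\le G(\tau)$.

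*Step 2: a local expansion.* Let $i$ be the slot of team $a$, and write $I=I_a^{(t)}\asymp1$ and $\mathcal A=\{\tau:|\tau-t|\le\ell\log^2N\}$. On $\mathcal A$, both $G$ and $g$ are $O(h^2)$. Put

$$I_\tau=\operatorname{Var}(\xi_i^\tau\mid\omega)=\sigma'\big(\beta_a^{\star\tau}-\beta^{\star\tau}_{\omega_{M_\tau(i)}}\big).$$

For $\tau\in\mathcal A$, entry $(i,\tau)$ of $\nabla F(\hat\beta)=0$ reads

$$-2\lambda\Delta\delta_i^\tau+I_\tau\big(\delta_i^\tau-\delta^\tau_{M_\tau(i)}\big)=\xi_i^\tau+O(\epsilon^2+h^2).\tag{16}$$

Define $\vartheta>0$ by $4\lambda(\cosh\vartheta-1)=I$, and let $\psi_\tau=e^{-\vartheta|\tau-t|}/(4\lambda\sinh\vartheta)$. Then $I\psi-2\lambda\Delta\psi=e_t$ on $\mathbb Z$. Since $\vartheta\sim\sqrt{I/(2\lambda)}$,

$$\sum_\tau\psi_\tau=O(1),\qquad\max_\tau\psi_\tau=O(1/\ell),\qquad I\sum_\tau\psi_\tau^2\sim(32\lambda I)^{-1/2}.$$

At the ends of $\mathcal A$, $\psi$ is smaller than any power of $1/N$. Multiplying (16) by $\psi_\tau$ and summing by parts over $\mathcal A$ gives

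$$\delta_i^t=\sum_{\mathcal A}\psi_\tau\xi_i^\tau-\sum_{\mathcal A}\psi_\tau(I_\tau-I)\delta_i^\tau+\sum_{\mathcal A}\psi_\tau I_\tau\delta_{M_\tau(i)}^\tau+o(\ell^{-1/2}).\tag{17}$$

*Step 3: the first two sums.* Given $i$, the mean of $I_\tau$ is $I_a^{(\tau)}=I+\tilde O(h)$ on $\mathcal A$. By Lemma 4, the sums of $I_\tau-I$ over all subintervals of $\mathcal A$ are $\tilde O(\sqrt\ell+\ell h)=\tilde O(\ell h)$. Summation by parts then gives

$$\sum_{\mathcal A}\psi_\tau^2I_\tau=I\sum_{\mathcal A}\psi_\tau^2+\tilde O(h/\ell)\sim(32\lambda I)^{-1/2}.$$

Given $\omega$, the first sum in (17) has this variance, and its terms are independent and of size $O(1/\ell)$. By Lindeberg's theorem it has the stated normal limit.

Next, sum (16) over intervals of at most $\ell$ rounds and apply Hoeffding's inequality to $\xi$. This shows that $2\lambda D\delta_i$ varies by $O(\ell\epsilon)$ on each such interval. The average of $D\delta_i$ over $\ell$ rounds is $O(\epsilon/\ell)$, so $D\delta_i=O(\epsilon/\ell)$ on $\mathcal A$. Hence $\psi\delta_i$ has maximum and total variation $O(\epsilon/\ell)$ there. By summation by parts, the second sum in (17) is $\tilde O(h\epsilon)=o(\ell^{-1/2})$.

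*Step 4: the opponents' errors.* The third sum is $\langle\mu,\delta\rangle$, where $\mu$ puts mass $\psi_\tau I_\tau$ at $(M_\tau(i),\tau)$ for $\tau\in\mathcal A$. Let $\nu$ be $\mu$ minus its average over the $n$ points, and let $\phi=H^+\nu$. Then $\|\nu\|_1\le C$. Since each opponent is met once, $\sum_\tau|\nu_j^\tau|\le C/\ell$ for every slot $j$.

We claim that every layer $u$ of $\phi$ satisfies $|\langle\nu,u\rangle|\le C\sqrt{\mathcal E(u)}/\ell$. At scales $s>\ell^2$ this follows from (9), because $\Psi(s)/s\le C/\ell^2$. At scales $s\le\ell^2$, Cauchy–Schwarz and Lemma 2 give

$$|\langle\nu,u\rangle|\le\frac C\ell\sum_j\max_\tau u_j^\tau\le\frac C\ell\Big(\|Du\|_1+\frac{\|u\|_1}T\Big)\le\frac C\ell\sqrt{\mathcal E(u)}.$$

There are $O(\log N)$ layers, each has $\mathcal E(u)\le\mathcal E(\phi)$, and $c\mathcal E(\phi)\le\langle\nu,\phi\rangle$. It follows that $\sqrt{\mathcal E(\phi)}\le C\log N/\ell$.

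By (13) and $\delta\perp\mathbf1$, we have $\langle\mu,\delta\rangle=\langle\xi-g-R(\delta),\phi\rangle$. We bound the three parts separately.

- The array $\phi$ depends only on $\omega$, so $\langle\xi,\phi\rangle=O_P(\log N/\ell)$.
- The array $\phi$ is a nonnegative combination of potentials with total weight $O(1)$. So $V(\phi)\le C/h$ and $|\langle R(\delta),\phi\rangle|\le C\epsilon^2/h$.
- For $g$, use (12) with $w=\lceil\ell h^{-1/3}\rceil$ and $\Lambda\le N$. By (15), $\sum_k\theta_k^2\le Ch^2+C(T/w)(h^4+\ell^2h^2/w^2)\le Ch^2$. Hence $|\langle g,\phi\rangle|=\tilde O(h^{2/3}\sqrt N/\ell)=\tilde O(h^{1/6}\ell^{-1/2})$.

All three are $o_P(\ell^{-1/2})$. Finally, $\bar\beta_a^t-\beta_a^{\star t}=O(h^2)=o(\ell^{-1/2})$ by (15) and (14). Thus $\hat\beta_a^t-\beta_a^{\star t}$ equals the first sum in (17) up to $o_P(\ell^{-1/2})$, which proves the theorem. ∎
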